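# Asymptotically optimal sampling for approximate dynamic programming with Gaussian Nadaraya–Watson models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming (ADP) with Gaussian Nadaraya–Watson (NW) models is known to converge under low-discrepancy sampling. We determine how accurate these models can be under any sampling. The dimension $n$ is fixed, the data are exact, and the kernel has one isotropic bandwidth. The value functions have a bounded, $B$-Lipschitz gradient, and the error is measured uniformly on a convex body of volume $V$ inside the sampled region. As the number $L$ of points grows, the least worst-case error over all point sets and bandwidths is asymptotic to
$$\frac{B}{4\pi^2\rho_n^2}\Big(\frac VL\Big)^{2/n}\log L,$$
where $\rho_n$ is the largest spectral gap of a point configuration of unit density. The lower bound persists when the bandwidth is chosen with full knowledge of the function. Among bandwidths fixed in advance, the optimal one is asymptotically unique. With such bandwidths, the $E_8$ and Leech lattices are asymptotically optimal in dimensions 8 and 24, even against models with arbitrary positive weights.

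*Keywords:* Approximate dynamic programming; Nadaraya–Watson models; Lower bounds; Bandwidth selection; Sphere packing

## 1. Introduction

Let a controlled system evolve for $T$ stages according to
$$x_{t+1}=f(x_t,u_t,\theta_t),$$
with state $x_t\in\mathbb R^n$, decision $u_t$ and independent disturbances $\theta_t$. A policy is sought that minimizes the expectation of $\sum_{t<T}h(x_t,u_t,\theta_t)+h_T(x_T)$. Approximate dynamic programming (ADP) solves the Bellman equation at $L$ sampled states and extends the result to the other states by means of a model. Kernel averages are a common choice of model [1–3].

Cervellera, Gaggero and Macciò [1] combined Gaussian Nadaraya–Watson (NW) models with low-discrepancy sequences. They proved convergence, without a rate, and proposed to compute the bandwidth from the sampling alone instead of by cross validation. They later considered lattice point sets [4]. Here we ask how much could be gained from the best possible points, and whether anything is lost by ignoring the data when the bandwidth is chosen.

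Several upper bounds are known. First-order estimates for normalized kernel averages on quasi-uniform sets are given in [5]. On a lattice, Poisson summation shows that Gaussian sums reproduce constants up to an exponentially small error [6]. Widening the kernel logarithmically then gives second-order accuracy up to a logarithmic factor, an idea that goes back to Beatson and Light [7]. It is also classical that, *among lattices*, the dual of the densest packing is best for sampling band-limited or very smooth signals [8,9].

The closest lower bound known to us is due to Ma, Wu and Yang [10]. They determine, in one dimension and up to constant factors, how many Gaussians are needed to approximate a Gaussian mixture. We know of no earlier result showing that the logarithm is necessary for NW models on arbitrary point sets, or identifying the leading constant.

That constant turns out to come from the theory of *stealthy* point configurations, those with a gap in their spectrum [11,12]. Cohen, Cohn and Viazovska [13] recently found the stealthiest point processes in dimensions 8 and 24. They did so by exchanging space and frequency in the Cohn–Elkies bound [14], and we borrow this idea. Their results concern infinite processes with an exact gap, whereas an accurate NW model only provides a finite Gaussian sum whose logarithm varies slowly. Our main task is to pass from the latter to the former without loss in the exponent.

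The results below hold for fixed $n$ and $L\to\infty$, for exact data and value functions with a bounded Lipschitz gradient. The error is measured on a convex body inside the sampled region.

- We find the least worst-case error, with its leading constant, in every dimension. The lower bound is witnessed by a convex, smoothed V-shaped cost and applies to every way of selecting the bandwidth (Theorem 1).
- For bandwidths fixed in advance, we show that explicit lattices are asymptotically optimal in dimensions 1, 2, 8 and 24, even if the points may carry positive weights (Theorem 2). The case $n=2$ uses a recent computer-assisted result.
- We locate a sharp threshold for such bandwidths, below which every unweighted model loses a power of $L$ (Theorem 3). In dimensions 8 and 24, the point sets of asymptotically optimal unweighted models converge locally to the $E_8$ and Leech lattices (Corollary 1).

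Section 2 reduces the ADP error to an approximation error. Section 3 collects the properties of NW models and of configurations with a spectral gap. The main results are proved in Section 4. Section 5 gives values of the constant, and Section 6 concludes.

## 2. The approximate dynamic programming scheme

Let $X\subset\mathbb R^n$ be the region that may be sampled. Let $D\subset X$ be a compact convex set of volume $V>0$ that contains all successor states, so that the models are only evaluated on $D$. Except in Proposition 2, $D$ lies in the interior of $X$.

Fix $A,B>0$. Let $\mathcal G$ be the class of functions $g$ on $\mathbb R^n$ whose gradient is $B$-Lipschitz and satisfies $|\nabla g|\le A$. For a point set $\Sigma=\{x_j\}$, with repetitions allowed and counted, and a bandwidth $\alpha>0$, define
$$\mathcal Ng(z)=\sum_jp_j(z)g(x_j),\qquad p_j(z)=\frac{w_je^{-\pi|z-x_j|^2/\alpha^2}}{\sum_kw_ke^{-\pi|z-x_k|^2/\alpha^2}}.$$
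The model of [1] has $w_j=1$, and this is assumed unless a model is called *weighted*, in which case the $w_j>0$ are arbitrary. Put
$$\operatorname{err}(g;\Sigma,\alpha)=\max_D|\mathcal Ng-g|,\qquad \mathcal E=\mathcal E(\Sigma,\alpha)=\sup_{g\in\mathcal G}\operatorname{err}(g;\Sigma,\alpha).$$

Starting from $\hat J_T=h_T$, ADP computes
$$\tilde J_t(x)=\inf_u\mathrm E\big[h(x,u,\theta_t)+\hat J_{t+1}(f(x,u,\theta_t))\big],\qquad \hat J_t=\mathcal N\tilde J_t .$$
We take the expectations to be exact and use the same $\Sigma$ at all stages. Call a problem *regular* if $f$ takes values in $D$ and the true value functions $J_0^\circ,\dots,J_{T-1}^\circ$ agree on $X$ with members of $\mathcal G$.

**Proposition 1.** *For a fixed bandwidth, the supremum of $\max_D|\hat J_0-J_0^\circ|$ over regular problems equals $T\mathcal E(\Sigma,\alpha)$. If the bandwidth is instead selected at each stage by one deterministic rule that is unaffected by adding a constant to the data, the supremum is at least $T\sup_{g\in\mathcal G}\inf_\alpha\operatorname{err}(g;\Sigma,\alpha)$.*

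**Proof.** The upper bound is the usual argument for averagers [15]. On $X$ we have $|\tilde J_t-J_t^\circ|\le\max_D|\hat J_{t+1}-J^\circ_{t+1}|$. Since $\mathcal N$ is an average, each stage adds at most $\mathcal E$ to the error.

Conversely, given $g\in\mathcal G$ and $z\in D$, take $f\equiv z$, $h=g(x)-g(z)$ and $h_T=0$. For $t<T$ we get $J_t^\circ=g-g(z)$ and $\tilde J_t=J_t^\circ+\hat J_{t+1}(z)$. The data differ from those of $g$ by a constant, so the selected bandwidth depends on neither $t$ nor $z$. Hence $\hat J_0(z)-J_0^\circ(z)=T(\mathcal Ng(z)-g(z))$. Maximize the modulus over $z$ and $g$. □

Cross validation with fixed folds is such a rule.

From now on we write
$$\delta=(V/L)^{1/n},\qquad \ell=\log L,\qquad G_s(y)=s^{-n}e^{-\pi|y|^2/s^2}.$$
Closed balls are denoted by $\mathbb B(q,R)$, and $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi i\xi\cdot x}dx$. Positive constants $c,C$ may depend on $n,A,B,D$ and on objects fixed in a statement or proof, but never on $L$ or on the model.

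## 3. Nadaraya–Watson models and configurations with a spectral gap

### 3.1. Nadaraya–Watson models

Everything in this subsection holds for weighted models with at most $L$ points. Define the *drift* $m(z)=\sum_jp_j(z)(x_j-z)$. Testing on linear functions gives $A|m|\le\mathcal E$ on $D$, and Taylor's formula gives
$$|\mathcal Ng(z)-g(z)-\nabla g(z)\cdot m(z)|\le\frac B2\sum_jp_j(z)|x_j-z|^2,\qquad g\in\mathcal G.\tag{1}$$
Differentiation yields $\nabla p_j=2\pi\alpha^{-2}p_j(x_j-z-m)$. For a unit vector $\mathbf e$, this gives the standard identity
$$\sum_jp_j\big(\mathbf e\cdot(x_j-z)\big)^2=\frac{\alpha^2}{2\pi}\big(1+\partial_{\mathbf e}(\mathbf e\cdot m)\big)+(\mathbf e\cdot m)^2.\tag{2}$$

**Lemma 1.** *There is $c>0$ such that $\Delta:=\max_D|m|\le c\delta$ implies $\alpha\ge c\delta$.*

**Proof.** Sum (2) over an orthonormal basis and average over $D$. Balls of volume $\delta^n/2$ around the points cover at most half of $D$, so the left side has mean at least $c_1\delta^2$. By the divergence theorem, the right side has mean at most $\alpha^2(n+C\Delta)/2\pi+\Delta^2$. The claim follows. □

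The next result extends the familiar boundary bias to arbitrary point sets. It explains why the sample must reach beyond $D$.

**Proposition 2.** *If $\Sigma\subset D$, then $\mathcal E\ge cL^{-1/n}$.*

**Proof.** By Lemma 1 we may assume $\alpha\ge c\delta$. Fix an interior point of $D$ and take a nearest boundary point as the origin. Write the interior point as $R\mathbf e$ with $|\mathbf e|=1$. By convexity, $\mathbf e\cdot x\ge0$ on $D$.

Let $Y\ge0$ take the value $\mathbf e\cdot x_j$ with probability $p_j(0)$. Put $\Phi(t)=\mathrm Ee^{2\pi tY/\alpha^2}$ and
$$k(t)=\frac{\alpha^2}{2\pi}(\log\Phi)'(t)=\frac{\mathrm E\,Ye^{2\pi tY/\alpha^2}}{\Phi(t)}=t+\mathbf e\cdot m(t\mathbf e).$$
On $[0,R]$ we have $\Phi\ge1$ and $|k(t)-t|\le\Delta$. Let $\tau=\min(\alpha,R)/2$. If $\Delta\le\tau/2$, integration gives $\Phi(2\tau)\le e^{3\pi/2}$, and Cauchy–Schwarz gives
$$\tau^2/4\le\big(k(\tau)\Phi(\tau)\big)^2\le k(0)k(2\tau)\Phi(2\tau)\le C\Delta\tau .$$
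In either case $\Delta\ge c\tau\ge c'\delta$. □

Suppose that the error is measured on the whole sampled cube, as in [1, Theorem 2]. The best order is then $L^{-1/n}$: any set with dispersion $O(L^{-1/n})$ attains it as $\alpha\to0$. The choice among such sets can improve the order only in the interior.

Our test functions are smoothed V-shaped (Huber) costs. With $b=A/B$, let
$$H(y)=\begin{cases}|y|^2/2,&|y|\le b,\\ b|y|-b^2/2,&|y|>b,\end{cases}\qquad g_z(x)=BH(x-z).$$
Each $g_z$ is convex, belongs to $\mathcal G$ and vanishes at $z$.

**Lemma 2.** *Let $W\subset D$ be a ball of radius $R$, and let $\beta=\max_{z\in W}\mathcal Ng_z(z)$. Then, with $C=C(A,B,R)$,*
$$\mathcal E\ge\beta\ge(1-C\sqrt\beta)\,\frac{nB\alpha^2}{4\pi}.$$

**Proof.** The Lipschitz field $\psi=\nabla H$ satisfies
$$|\psi(y)|^2\le y\cdot\psi(y)\le2H(y),\qquad |y-\psi(y)|\le H(y)/b,\qquad \operatorname{div}\psi\ge n(1-2H/b^2)\ \text{ a.e.}$$
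Put $v(z)=\sum_jp_j(z)\psi(x_j-z)$. On $W$ we have $|v|^2\le2\beta/B$ and $|m-v|\le\beta/A$. Hence $-m\cdot v\le|m-v|^2/4\le\beta^2/4A^2$. The formula for $\nabla p_j$ now gives
$$\operatorname{div}v\le\frac{2\pi}{\alpha^2}\Big(\frac{2\beta}B+\frac{\beta^2}{4A^2}\Big)-n\Big(1-\frac{2B\beta}{A^2}\Big).$$
By the divergence theorem, the mean of $\operatorname{div}v$ over $W$ is at least $-(n/R)\sqrt{2\beta/B}$. Rearranging proves the claim for $\beta\le1$. For $\beta>1$ it holds as soon as $C\ge1$. □

### 3.2. Configurations with a spectral gap

Let $\mathcal S_r$ be the set of Schwartz functions whose Fourier transform has compact support in $\{|\xi|<r\}$.

**Definition 1.** A locally finite multiset $\Lambda\subset\mathbb R^n$ has *density $a>0$ and gap $r>0$* if
$$\sum_{x\in\Lambda}\varphi(x)=a\int\varphi\qquad\text{for all }\varphi\in\mathcal S_r,$$
with absolute convergence. The supremum of the gaps possible at density 1 is denoted by $\rho_n$.

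This is a deterministic form of stealthiness [11–13]. The class $\mathcal S_r$ contains a nonnegative function that is at least 1 on the unit ball. As in [12], its translates show that the number of points of $\Lambda$ in any unit ball is bounded in terms of $n,a,r$. Centering its dilates at a point of $\Lambda$ shows that $\rho_n<\infty$. By scaling, density $a$ and gap $r$ imply
$$a\ge(r/\rho_n)^n.\tag{3}$$

By Poisson summation, the largest gap of a lattice of covolume 1 is the length of a shortest nonzero dual vector. Thus $\rho_n^2\ge\gamma_n$, where $\gamma_n$ is Hermite's constant.

**Definition 2.** A number $r$ is a *Cohn–Elkies radius* if there is a real, even, continuous function $\chi$, with $\chi$ and $\hat\chi$ integrable, such that $\chi(0)=\hat\chi(0)=1$, $\hat\chi\ge0$, and $\chi(\xi)\le0$ for $|\xi|\ge r$.

Such a function satisfies $\chi\le1$. It is known that $\sqrt{\gamma_n}$ is a Cohn–Elkies radius for $n=1$ [14], $n=8$ [16] and $n=24$ [17]. For $n=2$ this is Theorem 1.1 of the computer-assisted preprint [18], after rescaling. The values of $\gamma_n$ for $n=1,2,8,24$ are $1$, $2/\sqrt3$, $2$ and $4$.

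The following construction is the lattice argument of [6,7], extended to any configuration with a gap.

**Lemma 3.** *Let $\Lambda$ have density 1 and gap $r$. Fix $M\ge1$ and $0<r'<r$; if $\Lambda$ is a lattice, $r'=r$ is also allowed. Put $\delta'=(1+\ell^{-2})\delta$ and*
$$\Sigma_L(\Lambda)=\delta'\Lambda\cap\big(D+\delta'[-\ell^2,\ell^2]^n\big).$$
*For large $L$, this set lies in $X$ and has at most $L$ points. If $\alpha=s\delta$ with $\ell/M\le s^2\le M\ell$, then*
$$\mathcal E(\Sigma_L(\Lambda),\alpha)\le\frac{nB\alpha^2}{4\pi}+C\delta\ell\,e^{-\pi r'^2s^2}.$$

**Proof.** Since $\delta'\ell^2\to0$, the set lies in $X$. Take $0\le\varphi\in\mathcal S_r$ with integral 1, so that $\sum_{x\in\Lambda}\varphi(y-x)=1$. Integrating over $D/\delta'+[-2\ell^2,2\ell^2]^n$ gives
$$(1-O(\ell^{-4}))\,\#\Sigma_L(\Lambda)\le L(1+\ell^{-2})^{-n}(1+O(\delta\ell^2)).$$
Hence $\#\Sigma_L(\Lambda)\le L$ for large $L$.

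Let $\sigma=\alpha/\delta'$, so that $\sigma^2=s^2+o(1)$. Put $\varepsilon=e^{-\pi r'^2s^2}$ and $\Theta(y)=\sum_{x\in\Lambda}G_\sigma(y-x)$. We claim that $\Theta-1$ and its derivatives of order at most two are uniformly $O(\varepsilon)$. For a lattice this follows from Poisson summation.

In general, take $r'<r''<r$ and a smooth cutoff, compactly supported in $\{|\xi|<r\}$ and equal to 1 for $|\xi|\le r''$. Use it to split $\hat G_\sigma$, and hence $G_\sigma$, into two parts. The translates of the low-frequency part sum to 1. Each Schwartz seminorm of the other part is $O(\sigma^Ce^{-\pi r''^2\sigma^2})=O(\varepsilon)$. The claim follows because $\Lambda$ has boundedly many points in each unit ball.

The first two moments are
$$\sum_xG_\sigma(y-x)(x-y)=\frac{\sigma^2}{2\pi}\nabla\Theta,\qquad \sum_xG_\sigma(y-x)|x-y|^2=\frac{n\sigma^2}{2\pi}\Theta+\frac{\sigma^4}{4\pi^2}\operatorname{div}\nabla\Theta .$$
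For $y\in D/\delta'$, the points omitted from the sample are at distance at least $\ell^2$. They contribute $O(e^{-c\ell^3})=O(\varepsilon)$ to these sums and to $\Theta$. Therefore, on $D$,
$$|m|\le C\delta\ell\varepsilon,\qquad \sum_jp_j|x_j-z|^2=\frac{n\alpha^2}{2\pi}+O(\delta^2\ell^2\varepsilon).$$
Now apply (1). □

## 4. Optimal sampling and bandwidth for approximate dynamic programming

### 4.1. The limit of approximation via NW models

Define
$$\alpha_L^2=\frac{\delta^2\log L}{\pi n\rho_n^2},\qquad E_L=\frac{nB\alpha_L^2}{4\pi}=\frac{B\delta^2\log L}{4\pi^2\rho_n^2}.$$

**Theorem 1.** *As $L\to\infty$, the infimum of $\mathcal E(\Sigma,\alpha)$ over all sets of at most $L$ points in $X$ and all $\alpha>0$ is $(1+o(1))E_L$. Moreover, for every set $\Sigma$ of at most $L$ points in $\mathbb R^n$ there is $z\in D$ such that*
$$\inf_{\alpha>0}\operatorname{err}(g_z;\Sigma,\alpha)\ge(1-o(1))E_L,$$
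*where the $o(1)$ does not depend on $\Sigma$.*

For the proof, rescale by setting $y_j=x_j/\delta$ and $s=\alpha/\delta$. The body $D/\delta$ has volume $L$. With $F_s(y)=\sum_jw_jG_s(y-y_j)$, the drift is
$$m(\delta y)=\frac{\delta s^2}{2\pi}\nabla\log F_s(y).\tag{4}$$
By convexity, the set $\Omega=\{q:\mathbb B(q,2\ell^2)\subset D/\delta\}$ has volume at least $L(1-C\delta\ell^2)$. Let $K(y)=e^{-\pi|y|^2/\ell^2}$.

The key step is to undo the Gaussian smoothing locally. No assumption on the spacing of the points is needed.

**Lemma 4.** *Fix $M\ge1$ and let $L$ be large. Consider a weighted model with at most $L$ points and $s^2\le M\ell$. Suppose that $|\nabla\log F_s|\le\varepsilon$ on $\mathbb B(q,\ell^2)$, where $L^{-M}\le\varepsilon\le L^{-1/M}$. Let $\mu$ be the measure with mass $\mu_j=w_jK(y_j-q)/F_s(q)$ at $y_j-q$ for each $y_j\in\mathbb B(q,\ell^2)$. Then*
$$|\hat\mu(\xi)-\hat K(\xi)|\le C\ell^{n+2}\varepsilon\,e^{\pi(s^2+2M^2)|\xi|^2}\qquad\text{for all }\xi.\tag{5}$$

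**Proof.** Translate, and scale the weights, so that $q=0$ and $F_s(0)=1$. Then $|F_s-1|\le2\ell^2\varepsilon\le1$ on $\mathbb B(0,\ell^2)$. Let $F^0$ be the part of the sum $F_s$ that comes from points in this ball. Each such point has $w_js^{-n}\le F_s(y_j)\le2$, so $F^0\le2L$ everywhere.

Let $|y|\le\ell^2/2$ and $|y_j|>\ell^2$. Some coordinate of $y_j-y$ has modulus at least $d=\ell^2/(2\sqrt n)$. Moving $y$ by $d$ towards $y_j$ along that coordinate lowers $|y-y_j|^2$ by at least $d^2$. Consequently,
$$0\le F_s(y)-F^0(y)\le e^{-\pi d^2/s^2}\sum_{i,\pm}F_s(y\pm d\mathbf e_i)\le4ne^{-c\ell^3}.$$

Put $\omega^2=\ell^2-s^2$. The mass of $G_\omega$ outside $\mathbb B(0,\ell^2/2)$ is $O(e^{-c\ell^2})$. Together, these estimates give
$$\int G_\omega|F^0-1|\le C\ell^2\varepsilon .$$
Completing the square shows that
$$\int G_\omega(y)G_s(y-x)e^{-2\pi i(\ell^2/\omega^2)\xi\cdot y}dy=\ell^{-n}K(x)e^{-2\pi i\xi\cdot x}e^{-\pi s^2\ell^2|\xi|^2/\omega^2}.$$
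Sum this identity over the points $x=y_j$ of the ball, with weights $w_j$, and subtract its integral over $x\in\mathbb R^n$. This gives
$$\ell^{-n}e^{-\pi s^2\ell^2|\xi|^2/\omega^2}|\hat\mu(\xi)-\hat K(\xi)|\le\int G_\omega|F^0-1| .$$
Finally, $s^2\ell^2/\omega^2=s^2+s^4/\omega^2\le s^2+2M^2$. □

**Lemma 5.** *Consider a sequence of unweighted models and centers $q$, with $L\to\infty$, that satisfy the hypotheses of Lemma 4 for a fixed $M$. Suppose that $\ell^{n+2}\varepsilon e^{\pi r^2s^2}\to0$ for some $r>0$, and that $F_s(q)\to a<\infty$. Then $a\ge(r/\rho_n)^n$. Moreover, a subsequence of the multisets $\{y_j-q\}$ converges vaguely to a configuration with density $a$ and gap $r$.*

**Proof.** For $\varphi\in\mathcal S_r$, Fourier inversion and (5) give
$$\int\varphi(x-y)\,d\mu(x)-\int\varphi(x-y)K(x)\,dx\longrightarrow0\quad\text{uniformly in }y.$$
Taking $\varphi\ge0$ with $\varphi\ge1$ on the unit ball shows that the masses $\mu(\mathbb B(y,1))$ are uniformly bounded. A subsequence therefore converges vaguely to a measure $\mu_\infty$. The same bound controls the tails of Schwartz functions, so $\int\varphi\,d\mu_\infty=\int\varphi$ for all $\varphi\in\mathcal S_r$. In particular $\mu_\infty\ne0$.

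Since $K\to1$ locally uniformly, the counting measures of $\{y_j-q\}$ converge to $a\mu_\infty$. If $a=0$, every bounded set would eventually contain no point, forcing $\mu_\infty=0$. So $a>0$. A vague limit of counting measures is a counting measure, and hence $a\mu_\infty$ is a configuration with density $a$ and gap $r$. Apply (3). □

**Lemma 6.** *Fix $M,\eta>0$. Consider a sequence of unweighted models with at most $L$ points and $s^2\le M\ell$, and centers $q$ with $F_s(q)\le1+o(1)$. For all large $L$,*
$$\max_{\mathbb B(q,\ell^2)}|\nabla\log F_s|>L^{-\eta}e^{-\pi\rho_n^2s^2}.$$

**Proof.** Otherwise, let $\varepsilon$ be the right side and put $r^2=\rho_n^2+\eta/(2\pi M)$. Then $\varepsilon e^{\pi r^2s^2}\le L^{-\eta/2}$. Lemma 5 applies along a subsequence, with a larger constant in place of $M$. It gives $1\ge a\ge(r/\rho_n)^n>1$, a contradiction. □

**Proof of Theorem 1.** For the upper bound, fix $\kappa>1$. Choose a configuration of density 1 and gap $r$, and $r'<r$, such that $\kappa r'^2>\rho_n^2$. Lemma 3 with $\alpha^2=\kappa\alpha_L^2$ gives $\mathcal E\le(\kappa+o(1))E_L$. Let $\kappa\downarrow1$.

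For the lower bound, fix $\kappa\in(0,1)$ and any sequence of point sets. It suffices to find $z_1\in D$ such that $g_{z_1}$ has error at least $(\kappa-o(1))E_L$ for all bandwidths. Put $\alpha_0=\sqrt\kappa\,\alpha_L$ and $s_0=\alpha_0/\delta$.

*Step 1: holes.* If some $z\in D$ has distance at least $\sqrt{2E_L/B}$ from $\Sigma$, then $\mathcal Ng_z(z)\ge E_L$ for every $\alpha$, and we are done. So assume that each $y\in D/\delta$ is within $C\sqrt\ell$ of some $y_j$. Then $F_{s_0}\ge c\ell^{-n/2}$ on $D/\delta$.

For such $y$, for $s\le s_0$ and for $|y_j-y|>\ell^2$, comparison with the nearest point gives $p_j(\delta y)\le e^{-c|y_j-y|^2/\ell}$. These distant points thus have total weight at most $1/2$, and
$$\sum_jp_j|x_j-z|^2\le2\delta^2\ell^4,\qquad|m(z)|\le2\delta\ell^2\qquad(z\in D,\ \alpha\le\alpha_0).\tag{6}$$

*Step 2: a point with large drift.* The function
$$q\mapsto F_{s_0}(q)+\ell^{-2n-1}\#\{j:|y_j-q|\le2\ell^2\}$$
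has integral at most $L(1+C/\ell)$. Hence it is at most $1+o(1)$ at some $q\in\Omega$. The ball $\mathbb B(q,2\ell^2)$ then contains at most $P=2\ell^{2n+1}$ points. Lemma 6, with $\eta=(1-\kappa)/(2n)$, yields $\bar y\in\mathbb B(q,\ell^2)$ such that
$$|\nabla\log F_{s_0}(\bar y)|\ge L^{-(1+\kappa)/(2n)}.\tag{7}$$
Let $\bar{\mathbf e}$ be the direction of this gradient, and put $\bar z=\delta\bar y$.

*Step 3: bandwidths $\alpha\ge\alpha_0$.* Fix a ball of radius $R$ in $D$. It contains a ball $W$ of radius $R/4$ on which $|(z-\bar z)\cdot\bar{\mathbf e}|\ge R/2$. Lemma 2 gives $z_1\in W$ such that $g=g_{z_1}$ satisfies
$$\mathcal Ng(z_1)\ge(\kappa-o(1))E_L$$
at bandwidth $\alpha_0$.

The derivative of $\mathcal Ng(z_1)$ with respect to $\pi/\alpha^2$ is minus the covariance of $|x_j-z_1|^2$ and $g(x_j)$ under the weights $p_j(z_1)$. This covariance is nonnegative, since $g$ increases with the distance from $z_1$. Thus $\mathcal Ng(z_1)$ is nondecreasing in $\alpha$. As $g(z_1)=0$, the required bound holds for all $\alpha\ge\alpha_0$.

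*Step 4: bandwidths $\alpha<\alpha_0$.* Suppose that $\operatorname{err}(g;\Sigma,\alpha)\le E_L$ for some $\alpha<\alpha_0$. Let $\mathbf e=(\bar z-z_1)/|\bar z-z_1|$. By the choice of $W$, we have $|\mathbf e\cdot\bar{\mathbf e}|\ge c$ and $\nabla g(\bar z)=\lambda\mathbf e$ with $\lambda\ge c$. For $y\in\mathbb B(q,2\ell^2)$ we also have $\nabla g(\delta y)=\lambda\mathbf e+O(\delta\ell^2)$. So (1) and (6) give
$$|\mathbf e\cdot m(\delta y)|\le C\delta^2\ell^4\qquad\text{on }\mathbb B(q,2\ell^2).\tag{8}$$

We first bound $s$ from below. Divide (2) by $\delta^2$ and integrate along $z=\delta(q+t\mathbf e)$, $0\le t\le1$. By (8), the right side contributes at most $Cs^2+C\delta^2\ell^8$. For a set of $t$ of measure at least $1/2$, all points of $\mathbb B(q,2\ell^2)$ satisfy $|\mathbf e\cdot(y_j-q)-t|\ge1/(4P)$. These points carry at least half of the weight, so the left side contributes at least $1/(64P^2)$. Hence $s\ge c/P$.

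By (4) and (8), it follows that
$$|\partial_{\mathbf e}F_s|\le C\delta\ell^{4n+6}F_s\qquad\text{on }\mathbb B(q,2\ell^2).$$
Now $F_{s_0}=F_s*G_\tau$ with $\tau^2=s_0^2-s^2\le C\ell$. The mass of $G_\tau$ outside $\mathbb B(0,\ell^2)$ is $O(e^{-c\ell^3})$, and $|\nabla F_s|\le CLs^{-n-1}$ everywhere. Therefore
$$|\partial_{\mathbf e}F_{s_0}(\bar y)|\le C\delta\ell^{4n+6}F_{s_0}(\bar y)+CLP^{n+1}e^{-c\ell^3}\le C'\delta\ell^{4n+6}F_{s_0}(\bar y),$$
where the last step uses the lower bound on $F_{s_0}$ from Step 1. Since $|\mathbf e\cdot\bar{\mathbf e}|\ge c$ and $\kappa<1$, this contradicts (7) for large $L$. □

By Proposition 1, the least worst-case error of the ADP scheme is $(1+o(1))TE_L$, and cross validation cannot lower this leading term. Notice that the gradient bound $A$ does not appear in it.

### 4.2. Optimal lattices and weighted models

The compactness argument above gives no remainder term, and it uses the equality of the weights. Both restrictions can be removed in the dimensions where the Cohn–Elkies bound is sharp.

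**Theorem 2.** *The following hold for large $L$.*

*(i) If $r$ is a Cohn–Elkies radius, every weighted model with at most $L$ points in $\mathbb R^n$ satisfies*
$$\mathcal E\ge\frac{B\delta^2}{4\pi^2r^2}(\log L-C\log\log L).$$

*(ii) If $\Lambda$ is a lattice of covolume 1 and gap $r$, the unweighted model on $\Sigma_L(\Lambda)$ with*
$$\alpha^2=\frac{\delta^2}{\pi nr^2}(\log L+n\log\log L)\tag{9}$$
*satisfies*
$$\mathcal E\le\frac{B\delta^2}{4\pi^2r^2}(\log L+n\log\log L+C).$$

*In particular, for $n\in\{1,2,8,24\}$ the least value of $\mathcal E$, with or without weights, is*
$$\frac{B\delta^2}{4\pi^2\gamma_n}\big(\log L+O(\log\log L)\big).$$
*It is reached, to this accuracy, by the integer, hexagonal, $E_8$ and Leech lattices, respectively. For $n=2$ this conclusion uses [18].*

**Proof.** Part (ii) is Lemma 3 with $r'=r$.

For (i), we may assume $\mathcal E\le B\delta^2\ell/(4\pi^2r^2)$. Lemmas 1 and 2 give $c\le s^2\le C\ell$. By (4), Lemma 4 applies at every $q\in\Omega$ with $\varepsilon=C\delta\ell$.

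Let $Q=\int K^2=(\ell/\sqrt2)^n$. By averaging, some $q\in\Omega$ satisfies $\sum_jK(y_j-q)^2\le Q(1+C\delta\ell^2)$. Integrating (5) against $\hat K(\xi)=\ell^ne^{-\pi\ell^2|\xi|^2}$ gives
$$\sum_j\mu_jK(y_j-q)=Q+O(\ell^{n+2}\varepsilon).$$
By Cauchy–Schwarz, $\sum_j\mu_j^2\ge Q(1-\ell^{-2})$ for large $L$.

Let $\chi$ be as in Definition 2, and put $\lambda=1+1/\ell$. Since $\hat\chi\ge0$ and $\hat\chi(0)=1$,
$$\lambda^n\sum_j\mu_j^2\le\lambda^n\sum_{j,k}\mu_j\mu_k\hat\chi\big(\lambda(y_j-y_k)\big)=\int\chi(\xi/\lambda)|\hat\mu(\xi)|^2d\xi\le\int_{|\xi|\le\lambda r}|\hat\mu|^2.$$
We have $(\lambda^2-1)s^2\le C$. By (5) and Plancherel's theorem, the last integral is therefore at most
$$\big(\sqrt Q+C\ell^{n+2}\varepsilon e^{\pi r^2s^2}\big)^2.$$
Taking square roots yields $\ell^{n+2}\varepsilon e^{\pi r^2s^2}\ge c/\ell$. Hence $\pi r^2s^2\ge\ell/n-C\log\ell$. Finally, Lemma 2 gives $\mathcal E\ge(1-C\delta\sqrt\ell)\,nB\delta^2s^2/(4\pi)$, which proves (i). □

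Comparing Theorems 1 and 2 shows that $\rho_n\le r$ for every Cohn–Elkies radius $r$. This is the deterministic counterpart of [13, Theorem 3.1].

Low discrepancy is compatible with near-optimality. Call a lattice *admissible* if the product of the coordinates is bounded away from zero in modulus on its nonzero vectors. Skriganov [19] proved that such a lattice, with covolume 1, has $v+O(\log^{n-1}(2+v))$ points in any axis-parallel box of volume $v$.

Admissible lattices exist in every dimension. They remain admissible when a basis matrix is multiplied on the right by an invertible rational matrix, so they are dense among lattices. Their gaps therefore come arbitrarily close to $\sqrt{\gamma_n}$. If $D$ is an axis-parallel box, the corresponding sets $\Sigma_L(\Lambda)$ have discrepancy $O(L^{-1}\log^{n-1}L)$ in the box that they fill. In the four dimensions of Theorem 2, such sets come within any fixed factor greater than 1 of the optimal error.

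### 4.3. Bandwidth selection

**Theorem 3.** *For fixed $\kappa$, with the infimum taken over sets of at most $L$ points in $X$,*
$$\inf_\Sigma\mathcal E(\Sigma,\sqrt\kappa\,\alpha_L)=\begin{cases}L^{-(1+\kappa)/n+o(1)},&0<\kappa<1,\\(\kappa+o(1))E_L,&\kappa>1.\end{cases}$$
*Moreover, every sequence of models with at most $L$ points and $\mathcal E(\Sigma,\alpha)\le(1+o(1))E_L$ has $\alpha/\alpha_L\to1$.*

**Proof.** Both upper bounds follow from Lemma 3 on letting $r'\uparrow\rho_n$. Lemma 2 gives the lower bound for $\kappa>1$. It also gives $\limsup\alpha/\alpha_L\le1$ in the last assertion.

Now let $\kappa<1$ and $\alpha\le\sqrt\kappa\,\alpha_L$. By Lemma 1, either $\mathcal E\ge c\delta$ or $s\ge c$. In the second case, averaging gives $q\in\Omega$ with $F_s(q)\le1+o(1)$. Lemma 6 and (4) then give $\mathcal E\ge c\delta L^{-\eta-\kappa/n}$ for every fixed $\eta>0$ and large $L$. This proves the remaining lower bound, and it shows that $\liminf\alpha/\alpha_L\ge1$ in the last assertion. □

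These results support the proposal in [1] to choose the bandwidth from the sampling alone: rule (9) involves neither the data nor $A$ and $B$. They also show how that proposal must scale. Rule (8) of [1] makes the kernel equal to $\nu\in(0,1)$ at the corners of a cube that holds $N=\lfloor pL\rfloor$ points. In our notation, it reads
$$\alpha^2=\frac{\pi n}{4\log(1/\nu)}\Big(\frac{N\operatorname{vol}X}{L}\Big)^{2/n}.$$
If $p$ and $\nu$ are fixed, Lemma 2 shows that $\mathcal E$ stays bounded away from zero for all point sets. For fixed $\nu$, optimality requires $N$ of order $(\log L)^{n/2}$.

In dimensions 8 and 24, optimality also determines the local shape of the sample. We use [13, Theorem 1.1]: an isometry-invariant, locally square-integrable point process of intensity 1, whose structure factor vanishes on $\{|\xi|<\sqrt{\gamma_n}\}$, is a uniformly random isometric copy of the $E_8$ or Leech lattice. Multiple points are allowed in that theorem.

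**Corollary 1.** *Let $n\in\{8,24\}$, and consider unweighted models with at most $L$ points and $\mathcal E(\Sigma,\alpha)\le(1+o(1))E_L$. Let $z$ be uniform in $D$, and let $O$ be an independent uniformly random orthogonal matrix. Then $O(\Sigma-z)/\delta$ converges in law, for the vague topology, to a uniformly random isometric copy of the $E_8$ or Leech lattice, respectively.*

**Proof.** By Theorem 3, $\pi\rho_n^2s^2=(1+o(1))\ell/n$. By (4), $|\nabla\log F_s|\le C\delta$ on $D/\delta$. So Lemma 5 applies for every $r<\rho_n$, along any sequence of centers in $\Omega$ on which $F_s$ has a finite limit. It follows that $\min_\Omega F_s\ge1-o(1)$.

Since $\int F_s\le L$, we obtain $F_s\to1$ uniformly on subsets of $\Omega$ of volume $(1-o(1))L$. By Lemma 5, every sequence of multisets $\{y_j-q\}$ with centers in these subsets has a convergent subsequence. All the limits have density 1 and gap $\rho_n$, and they form a closed set.

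The laws of $(\Sigma-z)/\delta$ are tight, because the expected number of points in a set is at most its volume. Any limit law is supported on the closed set just described. It is stationary, because a fixed translation changes $D/\delta$ by a set of volume $o(L)$.

Under such a law, the number of points in a unit ball is bounded, and $\sum\varphi(x)=\int\varphi$ almost surely for $\varphi\in\mathcal S_{\rho_n}$. The intensity is therefore 1. The variance of this sum is the integral of $|\hat\varphi|^2$ against the structure factor, which must thus vanish for $|\xi|<\rho_n=\sqrt{\gamma_n}$. After applying $O$, the cited theorem identifies every limit law. □

## 5. Numerical values of the constant

Table 1 lists the constant $c_n=1/(4\pi^2\rho_n^2)$ in the optimal error $c_nB(V/L)^{2/n}\log L$.

**Table 1.** The leading constant in selected dimensions.

| $n$ | Lattice | $\rho_n^2$ | $c_n$ |
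|---|---|---|---|
| 1 | $\mathbb Z$ | $1$ | 0.02533 |
| 2 | hexagonal | $2/\sqrt3$ | 0.02194 |
| 8 | $E_8$ | $2$ | 0.01267 |
| 15 | dual of $\Lambda_{15}$ | between $2^{7/5}$ and $2.95$ | between 0.0085 and 0.0096 |
| 24 | Leech | $4$ | 0.00633 |

Dimension 15 is that of the inventory problem in [1]. The laminated lattice $\Lambda_{15}$ has center density $2^{-9/2}$ [20], which gives the lower bound on $\rho_{15}^2$. Table 3 of [14] provides a Cohn–Elkies radius with $(r/2)^{15}<0.1$, which gives the upper bound. The dual of $\Lambda_{15}$ is thus asymptotically within 12% of the optimal error.

These values concern $L\to\infty$. They do not predict the behavior of a few thousand points in dimension 15, where boundary effects are not negligible.

## 6. Conclusions and further developments

For value functions with a bounded Lipschitz gradient, we have determined how far the choice of points and of one bandwidth can improve Gaussian NW models in ADP. If the points are confined to the convex body on which the error is measured, no choice improves on the order $L^{-1/n}$. If they may extend slightly beyond it, the optimal worst-case error is asymptotic to $c_nB(V/L)^{2/n}\log L$. The constant is governed by the spectral gap of the sample, and it is not reduced by adapting the bandwidth to the function.

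The logarithm is a cost of the Gaussian model, since multilinear interpolation on a grid is also an average and has error $O(L^{-2/n})$. Our results do not cover other kernels, or bandwidths that vary with the position or the direction. Finding the optimal constants for those models, and the value of $\rho_n$ in other dimensions, is left open.
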